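# Which Subspace Distances Admit a Johnson–Lindenstrauss Lemma?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspaces are commonly compared through distances built from their canonical angles. Random projection preserves these distances, for $L$ subspaces of dimension $d$, in ambient dimension $O(d+\log L)$. This paper determines when the term $d$ can be removed by an arbitrary map, which may be nonlinear, depend on the data, and lower the dimension of the subspaces. We treat all distances $(\sum_k\varphi(\theta_k))^{1/2}$ with $\varphi(\theta)/\sin^2\theta$ continuous and positive on $[0,\pi/2]$. Each has a sharp critical distortion, equal to $\pi/2$ for the geodesic distance. Above it $O(\log L)$ dimensions suffice, and below it $\Omega(d)$ dimensions can be necessary. Our main result concerns families with comparable pairwise distances, for which some dimension independent of $d$ always suffices. For multiples of the projection Frobenius-norm distance this dimension is $O(\log L)$. For every other distance in the class, at a fixed distortion, it grows faster than every computable function of $L$.

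## 1 Introduction

High-dimensional data are often modeled as a Union of Subspaces. Clustering, detection and visualization in this model depend on the relative positions of the subspaces, and many algorithms see these positions only through a table of pairwise distances. It is therefore natural to ask for the smallest space in which the same table can be reproduced.

### 1.1 Random Projection and the Role of the Subspace Dimension

For $L$ points in Euclidean space, $O(\varepsilon^{-2}\log L)$ dimensions suffice at distortion $1+\varepsilon$ (Johnson and Lindenstrauss, 1984). This Johnson–Lindenstrauss (JL) Lemma involves no dimension of the input.

Jiao, Li and Gu (2019) proved the Canonical Angle Preserving (CAP) property. A random projection to dimension $O(\varepsilon^{-2}\max\{d,\log L\})$ preserves all canonical angles among $L$ subspaces of dimension $d$, and their sines, up to $1\pm\varepsilon$. They deduced that all the usual subspace distances are preserved. They regarded the term $d$ as unavoidable, since the images must have room to be $d$-dimensional.

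That argument does not apply when only a distance is to be preserved, because the subspaces may then be replaced by smaller ones. A full analogue of the JL Lemma would have a target dimension depending on $L$ alone. We ask which subspace distances admit such a lemma.

### 1.2 Additive Subspace Distances

We study the distances
$$
D(\mathcal X,\mathcal X')=\Big(\sum_{k=1}^d\sin^2\theta_k\;\chi(\sin\theta_k)\Big)^{1/2},\tag{1}
$$
where the $\theta_k$ are the canonical angles and $\chi:[0,1]\to(0,\infty)$ is continuous. We call them *additive* and normalize $\chi(0)=1$. The triangle inequality is not required. Put
$$
\chi_-=\min\chi,\qquad \chi_+=\max\chi,\qquad \kappa=(\chi_+/\chi_-)^{1/2}.
$$

| Distance | $D^2$ | $\kappa$ |
|---|---|---|
| projection Frobenius-norm (chordal) | $\sum_k\sin^2\theta_k$ | $1$ |
| Procrustes | $4\sum_k\sin^2(\theta_k/2)$ | $\sqrt2$ |
| Grassmann (geodesic) | $\sum_k\theta_k^2$ | $\pi/2$ |

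All additive distances agree to first order at small angles, and any two differ by a bounded factor.

### 1.3 Contributions

We first show that $\kappa$ is the exact distortion at which the dependence on $d$ disappears. Below $\kappa$, the linear dependence on $d$ in the CAP property is optimal among all maps.

That lower bound uses distances of very different sizes. If all distances are comparable, compactness gives a target dimension depending only on $L$. Our main theorem shows that this dimension has no computable upper bound unless $\chi$ is constant. Thus the chordal distance is the only additive distance with a JL Lemma, and even the only one with a computable bound.

The main new tool is a linearization principle. Any map that nearly preserves one additive distance on a suitable orbit, at an unknown scale, also nearly preserves the chordal distance on a copy of a prescribed family. Preserving two different distances then forces algebraic relations among projectors, to which the theorem $\mathrm{MIP}^*=\mathrm{RE}$ applies.

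### 1.4 Organization and Notations

Section 2 gives definitions, and Section 3 states the results. Section 4 develops the linearization, and Sections 5 and 6 prove the two theorems. Section 7 gives applications, and Section 8 concludes. Two lemmas about games are proved in the appendices.

Matrices are real, and projectors are orthogonal. The set of $d$-dimensional subspaces of $\mathbb R^N$ is $\mathrm{Gr}(d,N)$, and $P_{\mathcal X}$ is the projector onto $\mathcal X$. The Euclidean and Frobenius norms are written $\|\cdot\|$, and the operator norm $\|\cdot\|_{\rm op}$. For a random vector, $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. The direct sum of $j$ copies of $A$ is $A^{\oplus j}$.

## 2 Preliminary

**Definition 1.** A *$K$-compression* of distinct subspaces $\mathcal X_1,\dots,\mathcal X_L\in\mathrm{Gr}(d,N)$ into $\mathbb R^n$ is a family $\mathcal Y_1,\dots,\mathcal Y_L\in\mathrm{Gr}(d',n)$, for any $d'$, such that for some $\alpha>0$
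$$
\alpha D(\mathcal X_p,\mathcal X_q)\le D(\mathcal Y_p,\mathcal Y_q)\le K\alpha D(\mathcal X_p,\mathcal X_q)\qquad\text{for all }p,q.
$$
The *spread* of a family is the ratio of its largest to its smallest nonzero distance, or $1$ for a singleton. Let $n(L,K,R)$ be the least $n$ such that every family of at most $L$ subspaces with spread at most $R$, in any Grassmannian, has a $K$-compression into $\mathbb R^n$.

For real $t$ and symmetric $A$, put
$$
w(t)=t^2\chi(\min\{|t|,1\}),\qquad W(A)=\operatorname{tr}w(A).
$$
The nonzero eigenvalues of $P_{\mathcal X}-P_{\mathcal X'}$ are the nonzero numbers $\pm\sin\theta_k$. Hence
$$
2D(\mathcal X,\mathcal X')^2=W(P_{\mathcal X}-P_{\mathcal X'}),\qquad \chi_-\|A\|^2\le W(A)\le\chi_+\|A\|^2.\tag{2}
$$
Let $\omega(\lambda)=\max_{t\le\lambda}|\chi(t)-1|$, which tends to $0$ with $\lambda$. If $\|A\|_{\rm op}\le1$ and $0<\lambda\le1$, then
$$
\big|W(\lambda A)-\lambda^2\|A\|^2\big|\le\omega(\lambda)\lambda^2\|A\|^2.\tag{3}
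$$

**Lemma 1.** For each $\beta>0$ there is $C_\beta$ such that symmetric matrices $A,B$ of any common size satisfy
$$
|W(A)-W(B)|\le\beta\|B\|^2+C_\beta\|A-B\|^2.
$$

*Proof.* By uniform continuity of $\chi$, there is $\sigma>0$ such that $|a-b|\le\sigma|b|$ implies $|w(a)-w(b)|\le\beta b^2$. If $|a-b|>\sigma|b|$, then $|w(a)-w(b)|\le\chi_+(1+1/\sigma)^2(a-b)^2$. Sum over the ordered eigenvalues, and use the inequality $\sum_k(\lambda_k(A)-\lambda_k(B))^2\le\|A-B\|^2$ of Hoffman and Wielandt (1953). ∎

We also need two-player games. A *game* consists of finite sets of questions and answers, a rational probability distribution on pairs of questions $(x,y)$, and sets $\mathcal A_{xy}$ of accepted answer pairs. A pair $(x,y)$ of positive probability is an *edge*.

A *strategy of dimension $n$* consists of an $n\times n$ matrix $\xi$ with $\|\xi\|=1$ and positive semidefinite matrices $M^x_a,N^y_b$ with $\sum_aM^x_a=\sum_bN^y_b=I$. Its *value* is
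$$
\mathbb E_{(x,y)}\sum_{(a,b)\in\mathcal A_{xy}}\operatorname{tr}\big(\xi^{\rm T}M^x_a\,\xi\,N^y_b\big).
$$
A *commuting solution* consists of projectors $P^x_a$ on a nonzero finite-dimensional space with $\sum_aP^x_a=I$. On every edge, $P^x_a$ and $P^y_b$ must commute, and their product must vanish for $(a,b)\notin\mathcal A_{xy}$.

**Theorem 1** (Ji et al., 2020). There is a computable map from Turing machines to games with the following properties. If the machine halts, its game has a commuting solution. Otherwise every strategy has value at most $1/2$.

For this formulation see Mastel and Slofstra (2024, Theorem 3.2), who follow Natarajan and Zhang (2023). The first alternative is stated there as a perfect oracularizable synchronous quantum strategy. Restricting to the support of its trace, and viewing $\mathbb C^m$ as $\mathbb R^{2m}$, gives a commuting solution. Our strategies are special cases of entangled strategies, by Naimark dilation.

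## 3 Compressibility of Additive Subspace Distances

### 3.1 Main Result

Fix an additive distance. Constants may depend on $\chi$.

**Theorem 2.**

(a) Let $0<\varepsilon<1$. Every family of $L\ge2$ subspaces has a $(1+\varepsilon)\kappa$-compression to lines in $\mathbb R^n$, with $n=O(\varepsilon^{-2}\log L)$.

(b) Let $1\le K<\kappa$. There are $L_0$ and $c>0$, depending on $K$, such that for every large $d$ some family of $L_0$ subspaces of dimension $d$ requires $n\ge d'\ge cd$ in every $K$-compression.

The proof is given in Section 5. By the CAP property, dimension $O_K(d+\log L)$ suffices for every $K>1$, so the order in (b) is sharp.

**Theorem 3.** The number $n(L,K,R)$ is finite whenever $K>1$. If $\chi$ is not constant, there are $K_0>1$ and $R_0$ such that, for every computable function $h$,
$$
n(L,K_0,R_0)>h(L)\qquad\text{for all sufficiently large }L.
$$

The proof is given in Section 6. Theorems 2(a) and 3 yield the classification.

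**Corollary 1.** For an additive distance the following are equivalent.

1. It is the projection Frobenius-norm distance.
2. For every $K>1$, every family of $L$ subspaces has a $K$-compression into dimension $O_K(\log L)$.
3. For every $K>1$ and every $R$, some computable function of $L$ bounds $n(L,K,R)$.

### 3.2 Related Works

Li and Gu (2018) and Xu, Li and Gu (2019) showed that random projection preserves the chordal distance, and Jiao, Li and Gu (2019) extended this to canonical angles. These maps are linear and keep $d$ fixed. For points, the optimal JL dimension was determined through work including Larsen and Nelson (2017) and Jain (2026). Theorem 2(a) is a routine consequence of the JL Lemma and the projector embedding of Conway, Hardin and Sloane (1996). Our contribution is in the lower bounds.

The closest lower bounds concern the nuclear norm. Naor, Pisier and Schechtman (2018) proved polynomial bounds at constant distortion. Regev and Vidick (2019) proved exponential bounds at distortion $1+1/\mathrm{poly}(L)$. The idea of turning metric constraints into the operator relations of a nonlocal game is theirs. It is also known, from Ji et al. (2020), that nearly optimal strategies obey no computable dimension bound.

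Our setting has a different difficulty. Every additive distance is within the factor $\kappa$ of a Euclidean one, and $\chi$ may be an arbitrarily small perturbation of a constant, of arbitrary shape. There is no norm structure or convexity to exploit. Section 4 obtains rigidity from rotation invariance and additivity instead.

Several ingredients have classical origins. Lemma 2 combines the projections of Efron and Stein (1981) with a choice of scale as in coarse differentiation (Lee and Raghavendra, 2010). Lemma 3 is in the spirit of Gleason (1957). The planted coordinate in Lemma 4 resembles covering arguments for probabilistically checkable proofs (Khot, Minzer and Safra, 2017). Appendix A is a long-code analysis in the style of Håstad (2001).

## 4 Linearizing an Arbitrary Compression: A Framework

### 4.1 Orbits of Reflections

In Sections 4–6, a *reflection* is a symmetric orthogonal matrix of trace zero. It represents its $+1$ eigenspace. For reflections $S,S'$ of size $N$, put
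$$
\Delta(S,S')=\frac{S-S'}2,\qquad \mathsf c(S,S')=\frac{\|\Delta(S,S')\|^2}{N},\qquad \mathsf d(S,S')=\frac{W(\Delta(S,S'))}{N}.
$$
These normalize the squared chordal distance and $D^2$. We have $\mathsf c\le1$ and $\chi_-\mathsf c\le\mathsf d\le\chi_+\mathsf c$.

Let $Z$ be a reflection on $\mathbb R^b\otimes\mathbb R^m$. We call $b$ its *outer dimension*, and take direct sums in the first factor. For $V\in O(b)$, write
$$
V\cdot Z=(V\otimes I_m)Z(V\otimes I_m)^{\rm T},\qquad \mathrm{Orb}(Z)=\{V\cdot Z:V\in O(b)\}.
$$

An orbit has nets whose size does not depend on $m$. Let $\mathcal N$ be a maximal $\gamma$-separated subset of $\mathrm{Orb}(Z)$ for the metric $\sqrt{\mathsf c}$. Since $\sqrt{\mathsf c(V\cdot Z,V'\cdot Z)}\le\|V-V'\|_{\rm op}$, the volume bound gives
$$
|\mathcal N|\le(1+2/\gamma)^{b^2},\qquad \text{spread}(\mathcal N)\le\kappa/\gamma.\tag{4}
$$
Let $\bar S$ be the point of $\mathcal N$ nearest to $S$, with ties broken in a fixed order. By Lemma 1, for each $\varepsilon>0$ there is a rational $\gamma>0$, depending only on $\varepsilon$ and $\chi$, such that
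$$
|\mathsf d(S,S')-\mathsf d(\bar S,\bar S')|\le\varepsilon\qquad\text{for all }S,S'\in\mathrm{Orb}(Z).\tag{5}
$$

### 4.2 A Scale at Which the Map Splits

Let $Y$ be a reflection with outer dimension $k$, and let $J=2^\ell$. Let $f$ be a Borel map from $\mathrm{Orb}(Y^{\oplus J})$ to a Euclidean space with
$$
\|f(S)-f(S')\|^2\le\Lambda\big(\mathsf c(S,S')+1/J\big).\tag{6}
$$
For $1\le j\le J/2$ and Haar-distributed $U\in O(Jk)$, define random maps on $\mathrm{Orb}(Y\oplus Y)$ by
$$
\iota(T)=U\cdot\big(T^{\oplus j}\oplus Y^{\oplus(J-2j)}\big),\qquad F(T)=\sqrt{\frac J{2j}}\;f(\iota(T)).
$$
For every value of $U$,
$$
\mathsf d(\iota(T),\iota(T'))=\frac{2j}J\,\mathsf d(T,T').\tag{7}
$$
For fixed $V\in O(2k)$, the process $T\mapsto F(V\cdot T)$ has the same law as $F$. We refer to this as *invariance*.

**Lemma 2.** Put $\delta=6\sqrt{\Lambda/\ell}$. There is a choice of $j$ such that, for all $A,A',B,B'\in\mathrm{Orb}(Y)$,
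$$
\|F(A\oplus B)+F(A'\oplus B')-F(A'\oplus B)-F(A\oplus B')\|_{L^2}\le\delta,\tag{8}
$$
$$
\big|\mathbb E\langle F(A'\oplus B)-F(A\oplus B),\;F(A\oplus B')-F(A\oplus B)\rangle\big|\le\delta^2.\tag{9}
$$

*Proof.* Consider $g(U)=f(U\cdot Y^{\oplus J})$ as a vector-valued $L^2$ function on $O(Jk)$. For $\Omega\subset\{1,\dots,J\}$, take the subgroup of block-diagonal matrices whose blocks lie in $O(k)$ on $\Omega$ and equal $I$ elsewhere. Let $E_\Omega$ average over right translations by this subgroup. The $E_\Omega$ are orthogonal projections, and $E_\Omega E_{\Omega'}=E_{\Omega\cup\Omega'}$.

Block permutations fix $Y^{\oplus J}$. Therefore $\|g-E_\Omega g\|_{L^2}^2=a(|\Omega|)$ depends only on $|\Omega|$. Changing one block moves a point by at most $1/J$ in $\mathsf c$, so $a(1)\le2\Lambda/J$.

For disjoint sets $\Omega,\Omega'$ of size $j$, let $v=(1-E_\Omega)(1-E_{\Omega'})g$. Expanding the product gives
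$$
\frac{\|v\|_{L^2}^2}{2j}=\frac{a(j)}j-\frac{a(2j)}{2j}.
$$
Over the $\ell$ values $j=1,2,4,\dots,J/2$, the right sides sum to at most $a(1)$. Choose $j$ with
$$
\frac J{2j}\|v\|_{L^2}^2\le\frac{2\Lambda}\ell.\tag{10}
$$

By invariance we may assume $A=B=Y$. Write $A'=V\cdot Y$ and $B'=V'\cdot Y$. Let $\Omega$ and $\Omega'$ be the odd and the even indices up to $2j$. Let $\rho$ be right translation by $V$ in all blocks of $\Omega$, and define $\rho'$ from $V'$ and $\Omega'$. Then $\rho E_\Omega=E_\Omega\rho=E_\Omega$, and $\rho$ commutes with $\rho'$ and $E_{\Omega'}$. The same holds with the roles exchanged. Hence
$$
(\rho-1)(\rho'-1)g=(\rho-1)(\rho'-1)v,
$$
$$
\langle(\rho-1)g,(\rho'-1)g\rangle_{L^2}=\langle(\rho-1)v,(\rho'-1)v\rangle_{L^2}.
$$
The first expression has norm at most $4\|v\|_{L^2}$, and the second has absolute value at most $4\|v\|_{L^2}^2$. Now (10) gives (8) and (9). ∎

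### 4.3 From Splitting to Linearity

By invariance, (8) holds in every orthonormal basis of the outer space. Comparing different bases makes $F$ nearly linear along a family of chords.

**Lemma 3.** Let $Y=Z\oplus Z$, let $F$ be as in Lemma 2, and let $Z',Z''\in\mathrm{Orb}(Z)$. Put $\Sigma_0=\mathrm{diag}(1,1,-1,-1)$ and fix an integer $M\ge1$. For $\lambda\in\{1/M,2/M,\dots,1\}$ there are $T_\lambda,T'_\lambda\in\mathrm{Orb}(Y\oplus Y)$ such that
$$
\Delta(T_\lambda,T'_\lambda)=\lambda\,\Sigma_0\otimes\Delta(Z',Z''),\tag{11}
$$
$$
\big\|F(T_\lambda)-F(T'_\lambda)-\lambda\big(F(T_1)-F(T'_1)\big)\big\|_{L^2}\le40M\delta.\tag{12}
$$
Moreover $T_1=Z'\oplus Z'\oplus Z''\oplus Z''$ and $T'_1=Z''\oplus Z''\oplus Z'\oplus Z'$.

*Proof.* For a reflection $\Sigma$ of size $2$ or $4$, put
$$
T(\Sigma)=\tfrac12(I+\Sigma)\otimes Z'+\tfrac12(I-\Sigma)\otimes Z''.
$$
This lies in $\mathrm{Orb}(Y)$ or $\mathrm{Orb}(Y\oplus Y)$, respectively. The construction respects direct sums and orthogonal changes of basis.

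Identify $\mathbb R^4$ with the quaternions, and let $\mathbb S^2$ be the sphere of imaginary unit quaternions. For $x,y\in\mathbb S^2$, let $\Sigma(x,y)$ be the map $q\mapsto-xqy$. It is a reflection, its formula is bilinear in $(x,y)$, and $\Sigma(\mathbf i,\mathbf i)=\Sigma_0$. Put $G(x,y)=F(T(\Sigma(x,y)))$ and $G(x)=G(x,\mathbf i)$.

*Step 1: a parallelogram law.* We claim that if $x_1+x_2=x_3+x_4$ on $\mathbb S^2$, then
$$
\|G(x_1)+G(x_2)-G(x_3)-G(x_4)\|_{L^2}\le2\delta.\tag{13}
$$
Write the common sum as $2x\cos t$ with $x\in\mathbb S^2$ and $0\le t\le\pi/2$. If the sum is zero, choose $x$ orthogonal to $x_1$ and $x_3$. Then $x_{1,2}=x\cos t\pm x'\sin t$ for a unit vector $x'\perp x$. Put $y_\pm=\mathbf i\cos t\pm\mathbf j\sin t$ and
$$
\Sigma_a=\Sigma(x,\mathbf i),\qquad\Sigma_b=\Sigma(x',\mathbf i),\qquad\Sigma_c=\Sigma(x,\mathbf j).
$$
The matrices $\Sigma_b,\Sigma_c$ commute with each other and anticommute with $\Sigma_a$. So the reflection $\Sigma_b\Sigma_c=\Sigma(x'x,\mathbf k)$ commutes with all three. On its two eigenplanes we have $\Sigma_c=\Sigma_b$ and $\Sigma_c=-\Sigma_b$, respectively.

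Let $\alpha_\pm$ and $\beta_\pm$ be the restrictions of $\Sigma_a\cos t\pm\Sigma_b\sin t$ to these planes. They are reflections, since the restrictions of $\Sigma_a,\Sigma_b$ are anticommuting involutions and so have trace zero. In an adapted basis,
$$
\begin{aligned}
\Sigma(x_1,\mathbf i)&=\alpha_+\oplus\beta_+,&\qquad \Sigma(x_2,\mathbf i)&=\alpha_-\oplus\beta_-,\\
\Sigma(x,y_+)&=\alpha_+\oplus\beta_-,& \Sigma(x,y_-)&=\alpha_-\oplus\beta_+.
\end{aligned}
$$
By (8) and invariance, $G(x_1)+G(x_2)$ is within $\delta$ of $G(x,y_+)+G(x,y_-)$. The latter does not involve $x'$, so the same holds for $G(x_3)+G(x_4)$. This proves (13).

*Step 2: additivity on chords.* For $v\in\mathbb R^3$ with $\|v\|\le2$, choose $x,x'\in\mathbb S^2$ with $x-x'=v$, and put $H(v)=G(x)-G(x')$. By (13), another choice changes $H(v)$ by at most $2\delta$. In particular, $\|H(v)+H(-v)\|_{L^2}\le2\delta$.

If $p\perp q$ and $\|p+q\|\le2$, the right triangle with legs $p,q$ has circumradius at most $1$. A translate of it has its vertices on $\mathbb S^2$, so
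$$
\|H(p+q)-H(p)-H(q)\|_{L^2}\le6\delta.
$$
Let $v_1,v_2$ be positive multiples of $\mathbf i$ with $\|v_1+v_2\|\le2$. Choose $u\perp\mathbf i$ with $\|u\|^2=\|v_1\|\|v_2\|$. Applying the last inequality to the orthogonal pairs $(v_1+u,v_2-u)$, $(v_1,u)$ and $(v_2,-u)$ gives
$$
\|H(v_1+v_2)-H(v_1)-H(v_2)\|_{L^2}\le20\delta.
$$
Thus $H(2\lambda\mathbf i)$ is within $20M\delta$ of $\lambda M\,H(2\mathbf i/M)$. Comparing with the case $\lambda=1$, it is within $40M\delta$ of $\lambda H(2\mathbf i)$.

Take $T_\lambda=T(\Sigma(x,\mathbf i))$ and $T'_\lambda=T(\Sigma(x',\mathbf i))$, where $x-x'=2\lambda\mathbf i$ is the chosen chord. Then (11) and (12) hold. For $\lambda=1$ necessarily $x=\mathbf i$ and $x'=-\mathbf i$. ∎

## 5 The Proof of Theorem 2

### 5.1 Proof of Part (a)

By (2), the map $\mathcal X_p\mapsto P_{\mathcal X_p}$ is a Euclidean embedding with distortion at most $\kappa$. Apply the JL Lemma with distortion $1+\varepsilon/2$ to obtain $u_p\in\mathbb R^{n-1}$. As $t\to0$, the distance between the lines spanned by $(1,tu_p)$ and $(1,tu_q)$ is $t\|u_p-u_q\|(1+o(1))$. A small $t$ gives the compression. ∎

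### 5.2 A Family Far from Euclidean Space

Fix $K<K_1<\kappa$. We find a finite family with no Euclidean embedding of distortion $K_1$.

Choose $M$ and $\lambda,\mu\in\{1/M,\dots,1\}$ with $\chi(\lambda)>K_1^2\chi(\mu)$. Take $m=1$, $Z=\mathrm{diag}(1,-1)$, $Y=Z\oplus Z$ and $\Lambda=K_1^2\chi_+$. Let $\ell$ be large, so that $\delta=6\sqrt{\Lambda/\ell}\le1$. Let $\mathcal N$ be a net of $\mathrm{Orb}(Y^{\oplus J})$ satisfying (5) with $\varepsilon=\delta^2/J$.

Suppose a Euclidean-valued map $f$ satisfies $\mathsf d\le\|f(S)-f(S')\|^2\le K_1^2\mathsf d$ on $\mathcal N$. Extend it by $f(S)=f(\bar S)$. Then (6) holds, and (7) gives
$$
\mathsf d(T,T')-\delta^2\le\|F(T)-F(T')\|^2\le K_1^2\big(\mathsf d(T,T')+\delta^2\big).
$$
Apply Lemma 3 with $Z'=Z$ and $Z''=-Z$. By (11), $\mathsf d(T_\lambda,T'_\lambda)=\lambda^2\chi(\lambda)$, and likewise for $\mu$. Using (12) at both values yields
$$
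\sqrt{\chi(\lambda)}-41M^2\delta\le\|F(T_1)-F(T'_1)\|_{L^2}\le K_1\sqrt{\chi(\mu)}+(40+K_1)M^2\delta.
$$
This is impossible for large $\ell$. Fix such an $\ell$, and let $\mathcal X_1,\dots,\mathcal X_{L_0-1}\in\mathrm{Gr}(d_0,2d_0)$ be the family represented by $\mathcal N$.

### 5.3 Proof of Part (b)

Let $d\ge2d_0$, and let $\mathcal E\perp\mathcal E'$ have dimension $d-d_0$. Consider the subspaces $\mathcal X_p\oplus\mathcal E$ together with $\mathcal X_1\oplus\mathcal E'$. Take any $K$-compression of them, with scale $\alpha$.

Among the images of the $\mathcal X_p\oplus\mathcal E$, every canonical angle has sine at most $t=K\kappa\alpha\sqrt{d_0}$. For small $t$, their projectors embed $\mathcal N$ in Euclidean space with distortion at most
$$
K\sqrt{\frac{1+\omega(t)}{1-\omega(t)}}.
$$
By Section 5.2, this forces $\alpha\ge\alpha_0$, where $\alpha_0>0$ does not depend on $d$.

The pair $\mathcal X_1\oplus\mathcal E$, $\mathcal X_1\oplus\mathcal E'$ has squared distance $(d-d_0)\chi(1)$. Squared distances in $\mathrm{Gr}(d',n)$ are at most $\chi_+d'$. Hence $d'\ge\alpha_0^2d/(2\kappa^2)$. ∎

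## 6 The Proof of Theorem 3

### 6.1 Reducing to a Single Orbit

Every family has an approximate copy inside one orbit, whose outer dimension does not depend on the size of the matrices.

**Lemma 4.** Let $S_1,\dots,S_L$ be reflections of a common size, and let $r\ge1$. There are a reflection $Z$ with outer dimension $b=rL^r$ and $Z_1,\dots,Z_L\in\mathrm{Orb}(Z)$ such that
$$
|\mathsf d(Z_p,Z_q)-\mathsf d(S_p,S_q)|\le2\chi_+\sqrt{L/r}\qquad\text{for all }p,q.
$$
The same bound holds for $\mathsf c$.

*Proof.* For a word $v\in\{1,\dots,L\}^r$, put $S_v=S_{v_1}\otimes\dots\otimes S_{v_r}$. Let $v[i\to p]$ be $v$ with its $i$-th letter replaced by $p$. With blocks indexed by the $b$ pairs $(v,i)$, define
$$
Z=\bigoplus_{v,i}S_v,\qquad\tilde Z_p=\bigoplus_{v,i}S_{v[i\to p]}.
$$
Each block of $\Delta(\tilde Z_p,\tilde Z_q)$ is $\Delta(S_p,S_q)$ tensored with orthogonal matrices. So $\mathsf c$ and $\mathsf d$ take the same values on $(\tilde Z_p,\tilde Z_q)$ as on $(S_p,S_q)$.

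A word $v$ labels $r$ blocks of $Z$. It labels $L\nu_p(v)$ blocks of $\tilde Z_p$, where $\nu_p(v)$ counts the letters $p$ in $v$. For uniform $v$, the variable $L\nu_p(v)$ has mean $r$ and variance at most $rL$. Therefore
$$
\sum_v|L\nu_p(v)-r|\le b\sqrt{L/r}.
$$
Changing at most $b\sqrt{L/r}$ blocks of $\tilde Z_p$ thus produces a block permutation $Z_p$ of $Z$. Each block contributes between $0$ and $\chi_+/b$ to $\mathsf c$ and to $\mathsf d$. ∎

### 6.2 Recovering the Chordal Distance

**Lemma 5.** For every $\eta\in(0,1)$ there are $K_0>1$, $R_0$ and a computable function $L\mapsto L^*$ with the following property.

Given reflections $S_1,\dots,S_L$ of a common size, there is a family of at most $L^*$ subspaces with spread at most $R_0$. If this family has a $K_0$-compression into $\mathbb R^n$, then there are $s>0$ and a random tuple of $n\times n$ projectors $(\Pi_1,\dots,\Pi_L)$, taking at most $L^2$ values, such that for all $p,q$
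$$
\Big|\frac{\mathbb E\,W(\Pi_p-\Pi_q)}s-\mathsf d(S_p,S_q)\Big|\le\eta,\qquad
\Big|\frac{\mathbb E\|\Pi_p-\Pi_q\|^2}s-\mathsf c(S_p,S_q)\Big|\le\eta.\tag{14}
$$

*Proof.* We choose the parameters in the following order.

1. Choose $\beta$ and $M$ with $2\kappa^2\beta+(2\kappa^2+1)\omega(1/M)\le\eta/4$.
2. Put $\Lambda=\kappa^2$. Choose $\ell$ so that $\delta=6\kappa/\sqrt\ell\le1$ is sufficiently small in terms of $\eta,\beta,M$. Put $J=2^\ell$.
3. Put $\varepsilon=\delta/(2J)$. Choose $\gamma$ as in (5), and $K_0>1$ with $(K_0^2-1)\chi_+\le\varepsilon$. Put $R_0=\kappa/\gamma$.
4. Choose an integer $r_0$ with $2\chi_+/\sqrt{r_0}\le\eta/4$.

None of these depends on $L$ or on the reflections.

Apply Lemma 4 with $r=r_0L$, and put $Y=Z\oplus Z$. The family is the net $\mathcal N$ of $\mathrm{Orb}(Y^{\oplus J})$. This orbit has outer dimension $2JrL^r$, so (4) gives the bounds on size and spread.

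*The first estimate.* Given a $K_0$-compression, let $\Pi(S)$ be the projector onto the image of $\bar S$. For a suitable $s_0>0$, on the whole orbit,
$$
\big|W(\Pi(S)-\Pi(S'))/s_0-\mathsf d(S,S')\big|\le2\varepsilon=\delta/J.
$$
By (2), the map $f=\Pi/\sqrt{s_0}$ satisfies (6). Take $j$ from Lemma 2. Put $\hat\Pi=\Pi\circ\iota$ and $s_1=2js_0/J$, so that $F=\hat\Pi/\sqrt{s_1}$. By (7),
$$
\big|W(\hat\Pi(T)-\hat\Pi(T'))/s_1-\mathsf d(T,T')\big|\le\delta.\tag{15}
$$
Define $\Pi_p=\hat\Pi(Z_p\oplus Z_p\oplus Y)$ and $s=s_1/2$. The first estimate in (14) follows from (15) and Lemma 4.

*The chordal distance of a swapped pair.* Apply Lemma 3 with $Z'=Z_p$ and $Z''=Z_q$, and take $\lambda=1/M$. Write
$$
G=\hat\Pi(T_1)-\hat\Pi(T'_1),\qquad G_\lambda=\hat\Pi(T_\lambda)-\hat\Pi(T'_\lambda),\qquad e=\mathbb E\|G\|^2/s_1.
$$
Then $\|G\|_{\rm op}\le1$, and $e\le2\kappa^2$ by (2) and (15). We have four estimates:
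$$
\begin{aligned}
|\lambda^2e-\mathbb EW(\lambda G)/s_1|&\le\omega(\lambda)\lambda^2e&&\text{by (3)},\\
|\mathbb EW(\lambda G)-\mathbb EW(G_\lambda)|/s_1&\le\beta\lambda^2e+C_\beta(40M\delta)^2&&\text{by Lemma 1 and (12)},\\
|\mathbb EW(G_\lambda)/s_1-\mathsf d(T_\lambda,T'_\lambda)|&\le\delta&&\text{by (15)},\\
|\mathsf d(T_\lambda,T'_\lambda)-\lambda^2\mathsf c(Z_p,Z_q)|&\le\omega(\lambda)\lambda^2&&\text{by (3) and (11)}.
\end{aligned}
$$
Adding them and dividing by $\lambda^2$ gives, for small $\delta$,
$$
|e-\mathsf c(Z_p,Z_q)|\le\eta/4+M^2\big(C_\beta(40M\delta)^2+\delta\big)\le\eta/2.\tag{16}
$$

*The second estimate.* Put $A=Z_p\oplus Z_p$ and $A'=Z_q\oplus Z_q$, and let
$$
y=F(A'\oplus A)-F(A\oplus A),\qquad y'=F(A\oplus A')-F(A\oplus A).
$$
Then $e=\|y'-y\|_{L^2}^2$. Invariance gives $\|y\|_{L^2}=\|y'\|_{L^2}$, so (9) gives $\big|e-2\|y\|_{L^2}^2\big|\le2\delta^2$. By (8), $y$ is within $\delta$ of $(\Pi_q-\Pi_p)/\sqrt{s_1}$. Hence
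$$
\mathbb E\|\Pi_p-\Pi_q\|^2/s=e+O(\kappa\delta).
$$
Together with (16) and Lemma 4, this proves the second estimate.

Finally, the tuple takes finitely many values, and (14) involves only $L(L-1)$ expectations. By Carathéodory's theorem, a distribution on at most $L^2$ of these values has the same expectations. ∎

### 6.3 From Two Distances to a Strategy

Assume now that $\chi$ is not constant. Fix a game with a commuting solution, and let $\tau$ be the normalized trace on its space. For an edge $(x,y)$, let $\mathcal B_{xy}$ be the Boolean algebra of all subset sums of the projectors $P^x_aP^y_b$. Let $\mathcal P$ be the union of these algebras.

**Lemma 6.** Suppose $u(P)$, $P\in\mathcal P$, are positive semidefinite $n\times n$ matrices with $\|u(I)\|=1$. Suppose that whenever $P,Q$ lie in one algebra $\mathcal B_{xy}$ and $PQ=0$,
$$
\|u(P+Q)-u(P)-u(Q)\|\le\zeta,\qquad\langle u(P),u(Q)\rangle\le\zeta^2.
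$$
Then the game has a strategy of dimension $n$ and value at least $1-C\zeta$, where $C$ is absolute.

The proof is in Appendix A. We now construct such matrices from Lemma 5.

Let $\lambda_*$ be the smallest point at which $|\chi-1|$ attains its maximum. Then $\lambda_*>0$. The function
$$
t\mapsto\chi(\lambda_*)-\chi(\lambda_*t)\tag{17}
$$
is nonzero and of constant sign on $[0,1)$. This is the only use of the assumption on $\chi$.

Let $\sigma_z=\mathrm{diag}(1,-1)$, and let $\sigma_x$ exchange the two coordinates. For $P\in\mathcal P$, put $S_P=(I-2P)\otimes\sigma_z$. For each commuting pair $P,Q\in\mathcal P$, put
$$
S^\pm_{PQ}=\frac{S_P+S_Q}2\pm\lambda_*\frac{S_P-S_Q}2+\sqrt{1-\lambda_*^2}\;(P-Q)^2\otimes\sigma_x.
$$
These are reflections. On the kernel of $(P-Q)^2\otimes I$ they equal $S_P$. On its range they equal $\pm\lambda_*S_P+\sqrt{1-\lambda_*^2}\,I\otimes\sigma_x$, and these two terms anticommute. With $\rho_{PQ}=\tau((P-Q)^2)$, we have
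$$
\mathsf c(S_P,S_Q)=\rho_{PQ},\qquad S^+_{PQ}-S^-_{PQ}=\lambda_*(S_P-S_Q),\qquad\mathsf d(S^+_{PQ},S^-_{PQ})=\lambda_*^2\chi(\lambda_*)\rho_{PQ}.\tag{18}
$$

Apply Lemma 5 to this list of $L$ reflections, and suppose the resulting family has a $K_0$-compression into $\mathbb R^n$. Denote the random projectors by $\Pi_P$ and $\Pi^\pm_{PQ}$. For random matrices, write
$$
\operatorname{Tr}A=s^{-1}\mathbb E\operatorname{tr}A,\qquad\|A\|_s^2=\operatorname{Tr}A^{\rm T}A.
$$
Below, $o(1)$ tends to $0$ with $\eta$, at a rate depending only on $\chi$.

*Linear relations survive.* If $\sum_pc_p=0$, then any Euclidean vectors satisfy
$$
\Big\|\sum_pc_pv_p\Big\|^2=-\sum_{p<q}c_pc_q\|v_p-v_q\|^2.
$$
So the second estimate in (14) gives
$$
\sum_pc_p=0,\quad\sum_pc_pS_p=0,\quad\sum_p|c_p|\le4\quad\Longrightarrow\quad\Big\|\sum_pc_p\Pi_p\Big\|_s^2\le8\eta.\tag{19}
$$

*Right angles survive.* Let $P,Q$ commute, and put $G=\Pi_P-\Pi_Q$. Then $\operatorname{Tr}G^2=\rho_{PQ}+o(1)$. By (18) and (19), $\|\Pi^+_{PQ}-\Pi^-_{PQ}-\lambda_*G\|_s=o(1)$. Lemma 1 and the first estimate in (14) now give
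$$
\operatorname{Tr}w(\lambda_*G)=\lambda_*^2\chi(\lambda_*)\operatorname{Tr}G^2+o(1).
$$
Let $\psi$ be the absolute value of the function (17). Since that function has constant sign, the last equation says $\operatorname{Tr}\big(G^2\psi(|G|)\big)=o(1)$. For each $\beta>0$, compactness gives $C'_\beta$ with $1-t^2\le\beta+C'_\beta\psi(t)$ on $[0,1]$. Hence $\operatorname{Tr}(G^2-G^4)=o(1)$, that is,
$$
\operatorname{Tr}(\Pi_P-\Pi_Q)^4=\rho_{PQ}+o(1).\tag{20}
$$

*Orthogonality survives.* Let $P,Q\in\mathcal B_{xy}$ with $PQ=0$, and put
$$
A=\Pi_P-\Pi_0,\qquad B=\Pi_Q-\Pi_0,\qquad H=\Pi_{P+Q}-\Pi_0.
$$
Since $S_{P+Q}+S_0=S_P+S_Q$, (19) gives $\|H-A-B\|_s=o(1)$. These three matrices are contractions, so also $\|H^2-(A+B)^2\|_s=o(1)$. By (20), each of
$$
\operatorname{Tr}(A+B)^4,\qquad\operatorname{Tr}(A-B)^4,\qquad\operatorname{Tr}A^4+\operatorname{Tr}B^4
$$
equals $\tau(P)+\tau(Q)+o(1)$. On the other hand, as in Clarkson's inequality for exponent four,
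$$
\begin{aligned}
\operatorname{Tr}\big[(A+B)^4+(A-B)^4-2A^4-2B^4\big]&=8\operatorname{Tr}A^2B^2+4\operatorname{Tr}ABAB\\&\ge4\|AB\|_s^2.
\end{aligned}
$$
Therefore $\|AB\|_s=o(1)$. It follows that $\operatorname{Tr}A^2B^2=o(1)$ and $\|H^2-A^2-B^2\|_s=o(1)$.

Let the random tuple take its $i$-th value with probability $\pi_i$, and define
$$
u(P)=\bigoplus_i\sqrt{\pi_i/s}\;\big(\Pi_P^{(i)}-\Pi_0^{(i)}\big)^2.
$$
By (20), $\|u(I)\|=1+o(1)$. After division by $\|u(I)\|$, Lemma 6 applies with $\zeta=o(1)$. Fix $\eta$ small enough that the resulting value is at least $0.9$. This fixes $K_0$ and $R_0$ in terms of $\chi$ alone.

The length $L$ of the list is computably bounded in terms of the numbers of questions and answers. We have therefore proved the following.

**Lemma 7.** There is an increasing computable function $\Phi$ with the following property. To every game with at most $t$ questions, at most $t$ answers and a commuting solution, one can associate a family of at most $\Phi(t)$ subspaces with spread at most $R_0$. If this family has a $K_0$-compression into $\mathbb R^n$, then the game has a strategy of dimension at most $\Phi(t)n$ and value at least $0.9$.

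### 6.4 Proof of Theorem 3

We first prove finiteness. Normalize each family of $L'\le L$ subspaces with spread at most $R$ to have smallest distance $1$. The vectors of logarithms of the distances then form a bounded set. Choose finitely many families whose vectors are $\frac12\log K$-dense in this set for the maximum norm. Every family has one of these as a $K$-compression. Their largest ambient dimension, over all $L'\le L$, bounds $n(L,K,R)$.

For the lower bound we use the following consequence of Theorem 1, proved in Appendix B.

**Lemma 8.** There is an increasing computable function $B$ with the following property. For every computable $g$ and all large $t$, some game with at most $B(t)$ questions and answers has a commuting solution, but has no strategy of dimension at most $g(t)$ and value at least $0.9$.

Let $h$ be computable and, without loss of generality, nondecreasing. Put $L_t=\Phi(B(t))$ and $g(t)=L_t\,h(L_{t+1})$. Lemmas 7 and 8 give $n(L_t,K_0,R_0)>h(L_{t+1})$ for all large $t$. If $L_t\le L\le L_{t+1}$, then
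$$
n(L,K_0,R_0)\ge n(L_t,K_0,R_0)>h(L_{t+1})\ge h(L).\qquad∎
$$

## 7 Applications

### 7.1 Fitting Subspaces to a Table of Distances

Consider a symmetric table of positive rational dissimilarities. Let $K^*$ be the infimum of the distortions with which it can be realized by subspaces in some Grassmannian. For Euclidean targets, the analogous quantity is given by a semidefinite program.

**Corollary 2.** Suppose $\chi$ is computable and not constant, as for the Grassmann and Procrustes distances. There is $K_2>1$ such that no algorithm outputs, for every table, a number in $[K^*,K_2K^*]$.

*Proof.* Take a rational $K_2>1$ with $K_2^4\le K_0$, and suppose such an algorithm exists. Given $L$, list finitely many rational tables so that every table with at most $L$ rows and off-diagonal entries in $[1,R_0]$ is within distortion $K_2$ of a listed one.

For each listed table, obtain the output $\tilde K$. Then search through subspaces with rational bases for a realization of distortion less than $K_2\tilde K$. The search ends, by density and continuity.

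A listed table within distortion $K_2$ of an actual family has $\tilde K\le K_2^2$. The realization found is then a $K_2^4$-compression of that family. So the largest dimension found is a computable bound on $n(L,K_0,R_0)$, contradicting Theorem 3. ∎

### 7.2 The Eight Standard Distances

Jiao, Li and Gu (2019) list eight distances, following Ye and Lim (2016). Three are additive, and the other five can be handled by standard arguments. The table gives the required ambient dimension at a small fixed distortion and a sufficiently large fixed spread.

| Distance | Required dimension |
|---|---|
| projection Frobenius-norm, Fubini–Study, Binet–Cauchy | $O(\log L)$ |
| Asimov, spectral, projection | between $c\sqrt L$ and $2L$ |
| Grassmann, Procrustes | finite, with no computable bound |

The Fubini–Study and Binet–Cauchy distances are the angle between the lines $\bigwedge^d\mathcal X$ and $\bigwedge^d\mathcal X'$ and its sine. The CAP property with $d=1$ gives their entry.

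The middle row consists of the metrics $\theta_{\max}$, $2\sin(\theta_{\max}/2)$ and $\sin\theta_{\max}$. Every $L$-point metric is realized by vectors $u_p\in\ell_\infty^L$. As $t\to0$, the subspaces $\bigoplus_k\mathrm{span}\{(\cos tu_{pk},\sin tu_{pk})\}\subset\mathbb R^{2L}$ realize it with distortion tending to $1$.

For the lower bound, apply this to the $2^{L(L-1)/2}$ metrics with values in $\{1,2\}$. A $\frac65$-compression gives $n\times n$ matrices realizing such a metric in operator norm with distortion below $1.9$. After scaling and translation they lie in a ball of radius $4$. Rounding them to a $0.02$-net of this ball still determines the metric. Hence $2^{L(L-1)/2}\le401^{n^2L}$, and $n\ge c\sqrt L$.

## 8 Conclusion

Random projection preserves all additive subspace distances in dimension $O(d+\log L)$. We showed that the term $d$ can be removed at distortions above $\kappa$, and cannot be removed below $\kappa$. For families of bounded spread, the chordal distance needs only logarithmic dimension, while no other additive distance admits a computable bound at small distortion.

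These are worst-case statements, and the constant $K_0$ from the proof is very close to $1$. We have not determined whether Theorem 3 holds at every distortion below $\kappa$, nor the exact growth in the middle row of the table above.

## Appendix A. Proof of Lemma 6

Write $A\approx B$ for $\|A-B\|=O(\zeta)$ with an absolute constant, and assume $\zeta\le1$. Put $\xi=u(I)$. Taking $P=Q=0$ shows $u(0)\approx0$.

Suppose $u,u'\succeq0$ and $\langle u,u'\rangle\le\zeta^2$. Let $y_\pm$ be the positive and negative parts of $u-u'$. The matrix $z=u-y_+=u'-y_-$ satisfies
$$
\|z\|^2=\langle u-y_+,u'-y_-\rangle\le\langle u,u'\rangle\le\zeta^2.\tag{21}
$$

For $\Gamma=I-2P$ with $P\in\mathcal P$, define
$$
v(\Gamma)=u(I-P)-u(P),\qquad O_\Gamma=\operatorname{sign}v(\Gamma),
$$
with $\operatorname{sign}0=1$. Then $O_\Gamma$ is symmetric and orthogonal. By (21), $\xi\approx|v(\Gamma)|$, and so
$$
O_\Gamma\xi\approx v(\Gamma)\approx\xi O_\Gamma.\tag{22}
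$$

Now work within one algebra $\mathcal B_{xy}$. Let $E=(I-O_\Gamma)/2$, so that $Eu(I-P)\approx0$ by (21). Suppose $I-P=Q+Q'$ with $QQ'=0$, and let $y_\pm$ be the parts of $u(Q)-u(Q')$. By (21), $y_++y_-\approx u(I-P)$. Since $y_+y_-=0$,
$$
\|Ey_+\|^2+\|Ey_-\|^2=\|E(y_++y_-)\|^2=O(\zeta^2).
$$
Thus $O_\Gamma u(Q)\approx u(Q)$ for $Q\preceq I-P$. In the same way, $O_\Gamma u(Q)\approx-u(Q)$ for $Q\preceq P$.

Up to four involutions from the algebra generate at most sixteen minimal projectors. Expanding $v$ over these gives
$$
O_\Gamma\,v(\Gamma')\approx v(\Gamma\Gamma'),\tag{23}
$$
$$
\Gamma_1+\Gamma_2=\Gamma_3+\Gamma_4\ \Longrightarrow\ v(\Gamma_1)+v(\Gamma_2)\approx v(\Gamma_3)+v(\Gamma_4).\tag{24}
$$

For a uniform sign vector $s$ indexed by answers, put
$$
\Gamma^x_s=\sum_as_aP^x_a,\qquad B^x_a=\mathbb E_s\big[s_aO_{\Gamma^x_s}\big].
$$
Parseval's identity gives $\sum_a(B^x_a)^2\preceq I$. Both players use the matrices $(B^x_a)^2$, with the remainder added to an arbitrary answer. On an edge $(x,y)$, this strategy wins with probability at least
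$$
p_{xy}=\sum_{(a,b)\in\mathcal A_{xy}}\|B^x_a\,\xi\,B^y_b\|^2.
$$

For a sign vector $\sigma$ indexed by $\mathcal A_{xy}$, put $\Gamma_\sigma=\sum\sigma_{ab}P^x_aP^y_b$. This is an involution, because rejected pairs have zero product. Let $V(\sigma)=v(\Gamma_\sigma)$, with Fourier coefficients $\hat V(\Omega)$ for $\Omega\subset\mathcal A_{xy}$. The function $V$ is odd, and $\|V(\sigma)\|\ge1-O(\zeta)$ by (22).

Take independent uniform $\sigma^1,\sigma^2$. Obtain $\sigma^3,\sigma^4$ by exchanging their entries on a uniformly random set of coordinates. By (24),
$$
\sum_{\Omega\ne\emptyset}\big(4-8\cdot2^{-|\Omega|}\big)\|\hat V(\Omega)\|^2=\mathbb E\|V(\sigma^1)+V(\sigma^2)-V(\sigma^3)-V(\sigma^4)\|^2=O(\zeta^2).
$$
The weight is $0$ on singletons and at least $2$ otherwise. So the singleton coefficients $V_{ab}$ satisfy $\sum\|V_{ab}\|^2\ge1-O(\zeta)$.

By (22) and (23), for all sign vectors $\sigma,s,t$,
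$$
O_{\Gamma_\sigma}\,O_{\Gamma^x_s}\,\xi\,O_{\Gamma^y_t}\approx V\big((\sigma_{ab}s_at_b)_{ab}\big).
$$
Apply Bessel's inequality to the difference, using the orthonormal characters $\sigma_{ab}s_at_b$. With $C_{ab}=\mathbb E_\sigma[\sigma_{ab}O_{\Gamma_\sigma}]$, this gives
$$
\sum_{(a,b)\in\mathcal A_{xy}}\|C_{ab}B^x_a\,\xi\,B^y_b-V_{ab}\|^2=O(\zeta^2).
$$
Each $C_{ab}$ is a contraction. Hence $p_{xy}\ge1-O(\zeta)$ on every edge. ∎

## Appendix B. Proof of Lemma 8

Let $B(t)$ be an increasing computable bound on the numbers of questions and answers in the games of Theorem 1, over all machines with description length at most $t$.

Given $g$ and $t$, the recursion theorem provides a machine that acts as follows. It computes its own game. It then computes, to within $0.05$, the best value among strategies of dimension at most $g(t)$. This is possible because each dimension gives a polynomial optimization problem over a compact semialgebraic set. The machine halts if the estimate is at most $0.7$, and loops otherwise.

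If it looped, Theorem 1 would make the estimate at most $0.55$, a contradiction. So it halts. Its game therefore has a commuting solution, while strategies of dimension at most $g(t)$ have value at most $0.75$. Its description has length $O_g(\log t)$, which is at most $t$ for large $t$. ∎
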